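# A Short Proof of NP-Hardness of Solutions Combination for the Three-Index Axial Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given m feasible solutions of the three-index axial assignment problem, the combination problem asks for the cheapest feasible solution made up of their triples. Afraimovich and Emelin proved that it is NP-hard for m = 4 and left the case m = 3 open. We give a short reduction from vertex cover that proves NP-hardness for every fixed m ≥ 3, with all costs equal to 0 or 1. The same construction shows that, for such m and such costs, it is NP-complete to decide whether the optimal value is zero.

**Keywords:** axial assignment problem; solutions combination; vertex cover; NP-hardness

**MSC:** 90C27; 90C60; 68Q17

## 1. Introduction

The three-index axial assignment problem is the weighted form of three-dimensional matching and is therefore NP-hard [1,2]. Its applications and special cases are surveyed in [3]. A heuristic for this problem usually produces several feasible solutions, and their triples can sometimes be reassembled into a solution better than any of them.

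Afraimovich and Emelin posed the problem of finding the best such combination in [4], where they solved it in linear time for two solutions. They studied heuristics for more solutions in [5]. In the theory of genetic algorithms, the corresponding question for two solutions is called optimal recombination [6].

The work closest to this note is [7], whose main theorem states that combining four solutions is NP-hard. The proof there starts from a 3-CNF formula and removes repeated variables from its clauses. It then introduces five families of zero-cost triples and distributes them among four solutions, by cases on the signs of the literals. The case of three solutions is left open in [7]. We know of no later resolution of that case and of no other proof for four solutions.

Here we work in the opposite order. We first write down three solutions, each defined by one permutation, and describe their combinations. Costs are chosen only afterwards, so that the optimal value equals the vertex cover number of a given graph. This proves the theorem of [7] together with the case of three solutions. The only external fact that this proof uses is the NP-completeness of vertex cover.

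One ingredient is classical: the occurrences of an object are linked in a cycle, which forces the same choice at all of them. This device appears in the reductions to three-dimensional matching of Karp [1] and of Garey and Johnson [2], and again in [7].

Section 2 states the problem. Section 3 constructs the three solutions. Section 4 proves NP-hardness and then, as a supplement, treats the question of whether the optimal value is zero.

## 2. The Combination Problem

Take disjoint sets $I,J,K$ of size $n$ and costs $c_{ijk}$ for $(i,j,k)\in I\times J\times K$. A *feasible solution* of the axial assignment problem is a matrix $x$ with entries $x_{ijk}\in\{0,1\}$ such that every index of $I\cup J\cup K$ lies in exactly one triple of the set

$$W(x)=\{(i,j,k)\mid x_{ijk}=1\}.$$

Its cost is $C(x)=\sum_{(i,j,k)\in W(x)}c_{ijk}$.

A *combination* of feasible solutions $x^1,\dots,x^m$ is a feasible solution $x$ with

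$$W(x)\subseteq W(x^1)\cup\dots\cup W(x^m). \tag{1}$$

The problem of *optimal combination of m solutions* is to find a combination of minimum cost, given the costs and $x^1,\dots,x^m$. In [7] it is denoted by $Z(W(x^1,\dots,x^m))$.

Below, $I,J,K$ are three disjoint copies of one set $D$, and the position of an element in a triple indicates the copy. A feasible solution is then the same thing as a pair of permutations of $D$. We write

$$x=(\alpha,\beta)\quad\text{when}\quad W(x)=\{(d,\alpha(d),\beta(d))\mid d\in D\}.$$

## 3. Three Solutions and Their Combinations

Consider a table with three columns in which every cell carries a label. A label may occur many times. Let $D$ be the set of cells, and choose two permutations of $D$:

- $\pi$ has one cycle for each label, consisting of all cells with that label;
- $\rho$ has one cycle for each row, consisting of the three cells of that row.

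The three feasible solutions are

$$x^1=(\pi,\mathrm{id}),\qquad x^2=(\mathrm{id},\rho),\qquad x^3=(\mathrm{id},\rho^2). \tag{2}$$

We say that a solution $(\alpha,\beta)$ *moves* a cell $d$ if $\beta(d)\ne d$. We call a set $U$ of labels *admissible* if no row has exactly one cell with a label in $U$.

**Theorem 1.** *A set of cells is the set moved by some combination of the solutions (2) if and only if it consists of all cells with labels in some admissible set $U$.*

**Proof of Theorem 1.** The available triples with first index $d$ are $(d,\pi(d),d)$ and the two triples $(d,d,d')$, where $d'$ is another cell in the row of $d$. Let $\beta$ be a permutation of $D$ with set of fixed points $F$. The triples $(d,\alpha(d),\beta(d))$ are all available exactly when $\beta$ maps every row to itself and

$$\alpha(d)=\begin{cases}\pi(d), & d\in F,\\ d, & d\notin F.\end{cases}$$

This map $\alpha$ is a permutation if and only if $\pi(F)=F$. Hence $\beta$ occurs in a combination if and only if

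a. $\beta$ maps every row to itself, and

b. for each label, $\beta$ moves either all or none of the cells with that label.

For a combination, condition (b) says that the moved cells are those with labels in some set $U$. This set is admissible by (a), since a permutation of a row cannot move exactly one cell.

Conversely, let $U$ be admissible. In each row, let $\beta$ permute the cells with labels in $U$ in one cycle and fix the other cells. Each row has 0, 2 or 3 cells with labels in $U$, so $\beta$ moves precisely those cells and satisfies (a) and (b). □

We call $U$ the set of *moved labels* of the combination.

## 4. NP-Hardness of Solutions Combination

A *vertex cover* of a graph is a set of vertices that contains an endpoint of every edge. Given a graph and an integer $b$, it is NP-complete to decide whether there is a vertex cover of size at most $b$ [1,2].

**Theorem 2.** *For every fixed $m\ge3$, and in particular for $m=4$, optimal combination of $m$ solutions is NP-hard, even when all costs are 0 or 1.*

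**Proof of Theorem 2.** Let $G=(V,E)$ be a simple graph, which we may assume has no isolated vertices. Form a table with one row, labelled $(u,v,e)$, for each edge $e=uv$. Take the solutions (2). If $m>3$, put $x^4=\dots=x^m=x^3$, which does not change the union in (1).

For each label in $V\cup E$, mark one cell carrying it, and set

$$c_{ijk}=\begin{cases}1, & i\text{ is the marked cell of a vertex and }k\ne i,\\ 1, & i\text{ is the marked cell of an edge and }k=i,\\ 0, & \text{otherwise.}\end{cases}$$

The instance has $n=3|E|$ and is built in polynomial time. A combination with moved labels $U$ has cost

$$|V\cap U|+|E\setminus U|. \tag{3}$$

By Theorem 1, the optimal value is the minimum of (3) over all admissible sets $U$.

1. Let $S$ be a vertex cover. Every row has at least two labels in $U=S\cup E$, so $U$ is admissible. For this $U$, expression (3) equals $|S|$.

2. Let $U$ be admissible. Then every edge in $U$ has an endpoint in $U$. Adding to $V\cap U$ one endpoint of each edge of $E\setminus U$ therefore gives a vertex cover of size at most (3).

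Thus the optimal value equals the minimum size of a vertex cover of $G$. □

**Remark.** The formulation in [7] allows the given solutions to coincide, but this is not essential. Suppose that the table has at least $m$ rows, as it does for all but finitely many graphs without isolated vertices. For $t=4,\dots,m$, let $x^t=(\mathrm{id},\rho_t)$, where $\rho_t$ equals $\rho^2$ on row $t$ and $\rho$ on the other rows. The $m$ solutions are then pairwise distinct, and the union in (1) is unchanged.

This completes the proof of the main theorem of [7]. The reduction in [7] also shows that it is hard to decide whether the optimal value is zero. We recover this fact, again from three solutions, by filling in the table differently. We use the NP-completeness of satisfiability for formulas in conjunctive normal form with three literals per clause [2].

**Theorem 3.** *For every fixed $m\ge3$, it is NP-complete to decide whether $m$ given feasible solutions of an instance with costs in $\{0,1\}$ have a combination of cost zero.*

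**Proof of Theorem 3.** A combination of cost zero is a certificate, so the problem is in NP. Given a 3-CNF formula, use as labels the literals, a symbol $\top$, and a new symbol $y_s$ for each clause $s$. The table has

- a *variable row* $(X,\overline X,\top)$ for each variable $X$;
- two rows $(p,q,y_s)$ and $(y_s,r,\top)$ for each clause $s=p\vee q\vee r$.

Take the solutions (2), extended to $m$ solutions as before. Put $c_{ijk}=1$ if $i=k$ is a cell labelled $\top$, or if $i$ and $k$ are the two literal cells of one variable row, in either order. All other costs are 0. The construction takes polynomial time.

Recall that in a combination $(\alpha,\beta)$ the permutation $\beta$ maps every row to itself. A 3-cycle on a variable row sends one literal cell to the other, and so does the transposition of the two literal cells. Hence a combination with moved labels $U$ has cost zero if and only if

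$$\top\in U\quad\text{and}\quad |U\cap\{X,\overline X\}|=1\ \text{ for every variable }X. \tag{4}$$

By Theorem 1, it remains to show that an admissible set with property (4) exists exactly when the formula is satisfiable.

1. Given such a set $U$, declare the literals in $U$ true. For each clause $s$, the row $(y_s,r,\top)$ gives $r\in U$ or $y_s\in U$. In the latter case, the row $(p,q,y_s)$ gives $p\in U$ or $q\in U$. So every clause is satisfied.

2. Given a satisfying assignment, let $U$ consist of $\top$, the true literals, and those $y_s$ for which $p\vee q$ is true. Then (4) holds. A row $(p,q,y_s)$ has 0, 2 or 3 cells with labels in $U$, and every other row has at least two. So $U$ is admissible. □

## 5. Conclusions

The combinations of the three solutions (2) express a single rule: no row of the table contains exactly one cell with a chosen label. Vertex cover reduces directly to this rule, so optimal combination is NP-hard for every fixed $m\ge3$, already with costs 0 and 1. By Theorem 3, unless P = NP, no polynomial algorithm approximates these problems within any multiplicative factor, since it would have to find a combination of cost zero whenever one exists. Together with the linear algorithm of [4] for $m=2$, this determines the complexity of the combination problem for every fixed number of solutions.
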